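# Strong Order Barriers for Timestep Splitting on Star Metric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A star metric graph consists of $d$ half-lines joined at a vertex. Dwaraknath and Ying simulate diffusions on it with an Euler–Maruyama scheme that splits a step whenever its endpoint falls beyond the vertex, and they propose developing higher-order variants. We study how closely such schemes can follow the true path when $d\ge3$, under arbitrary non-anticipating couplings. For unit diffusion and bounded drift, we show that their scheme does not converge strongly. We then allow the splitting to be replaced by any other rule, for zero drift and largest jump probability $\beta<1/2$. No time-homogeneous Markov rule has a positive strong order. If the rule may use memory and even observe the true solution, the optimal order is exactly $\beta/(2(1-\beta))$. For uniform jump probabilities and timestep $h$, the smallest expected maximal error over all such rules is $\Theta(h^{1/(2(d-1))})$.

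## 1 Introduction

Metric graphs are networks whose edges are intervals of the real line. A Brownian particle on such a network diffuses along the edges and chooses among them at each vertex (Barlow et al., 1989; Freidlin & Sheu, 2000). Dwaraknath & Ying (2025) simulate it by taking ordinary Euler–Maruyama steps and intervening only when a step ends beyond a vertex. They bound the number of splittings in a step, show that the exit probabilities have the correct limit, and name higher-order variants and non-asymptotic rates as future work.

Convergence results for other schemes on graphs concern the law of the path. Anagnostakis (2025) proves Wasserstein rates for a space-time Markov chain, and Basti et al. (2026) prove weak convergence of a lattice walk. We study the *strong* error, in which the scheme and the diffusion run together and neither sees the other's future. This is the kind of error that governs standard multilevel Monte Carlo (Giles, 2008). On the line, missed boundary visits reduce the weak order for killed diffusions to $1/2$ (Gobet, 2000), and a discontinuous drift can limit the strong order to $3/4$ (Müller-Gronbach & Yaroslavtseva, 2023). A branching vertex turns out to cost much more, even without drift.

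The closest earlier work is Tsirelson's (1997) theorem that Brownian motion on three or more edges cannot be realized in a Brownian filtration. Barlow et al. (1998) prove it through a formula for the distance between two such motions, which Hajri & Arnaudon (2016) apply to an interface SDE. Those arguments show that the distance grows when one motion visits the vertex alone, and they rule out simultaneous visits by decorrelating the noises. We borrow the idea of a distance that grows at the vertex, together with their weighted edge coordinates. Our couplings may be perfectly correlated, so the growth must instead be extracted from the discretization.

### 1.1 Outline

Section 2 recalls the facts we need about Brownian motion on a star. Section 3 defines the schemes and states the results. Section 4 discusses their limitations, and Appendix A contains the proofs.

### 1.2 Contributions

All results concern stars with $d\ge3$ edges, unit diffusion, a start at the vertex, and non-anticipating couplings.

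- Theorem 1 shows that the scheme of Dwaraknath and Ying fails to converge strongly for every bounded drift. Corollary 1 shows that, without drift, its multilevel variance does not decay.
- Theorem 2 shows that no time-homogeneous Markov vertex rule has a positive strong order, for zero drift and $\beta<1/2$.
- Theorems 3 and 4 show, under the same two assumptions, that the optimal order over all vertex rules is $\beta/(2(1-\beta))$. It is $1/4$ for three equally likely edges and $1/8$ for five.

## 2 Background

### 2.1 Star Metric Graphs

Let $\Gamma$ have vertex $v$ and edges $1,\dots,d$, where $d\ge3$. For a point $p=(i,x)$, write $|p|=x$ and $p^j=x\mathbf 1_{\{i=j\}}$. The graph distance is $\operatorname{dist}(p,q)=\sum_j|p^j-q^j|$. Fix jump probabilities $b_j>0$ with sum one, and put $b_{\min}=\min_j b_j$ and $\beta=\max_j b_j$.

### 2.2 Brownian Motions on Star Metric Graphs

Let $X$ be the diffusion started at $v$ with jump probabilities $b$, unit diffusion coefficient and bounded drift $\mu$. When $\mu=0$, there are a Brownian motion $W$ and a local time $l$, increasing only when $X=v$, such that (Freidlin & Sheu, 2000)

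$$X_t^j=\int_0^t\mathbf 1_{\{X^j_s>0\}}\,dW_s+b_jl_t .\tag{1}$$

In that case $|X|$ is a reflected Brownian motion. The transition density over unit time from $(i,x)$ to $(j,z)$ is (Barlow et al., 1989)

$$\mathbf 1_{\{i=j\}}\big(\varphi(z-x)-\varphi(z+x)\big)+2b_j\varphi(z+x),\tag{2}$$

where $\varphi$ is the standard normal density.

## 3 Strong Order Barriers for Timestep Splitting Schemes

We simulate up to time $1$ with timestep $h=1/N$. The following class keeps the Euler–Maruyama step and leaves the treatment of crossings unrestricted.

**Definition 1** (Splitting Scheme). A splitting scheme is a sequence $Y_n=(e_n,y_n)$ with $y_n\ge0$ and $y_0=0$. At each step it forms the proposal

$$\tilde y_{n+1}=y_n+\mu_{e_n}(y_n)h+\sqrt h\,\xi_{n+1},$$

with $\xi_{n+1}$ standard normal. If $\tilde y_{n+1}>0$, then $Y_{n+1}=(e_n,\tilde y_{n+1})$. Otherwise the step is a *crossing*, and a *vertex rule* chooses $Y_{n+1}$. The rule is *Markov* if it draws $Y_{n+1}$ from a kernel depending only on $(h,Y_n,\xi_{n+1})$.

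The scheme of Dwaraknath & Ying (2025), in the form analyzed in their appendix, has the following Markov rule.

> **Algorithm 1** (Timestep Splitting Rule).
> 1. Let $t'\in[0,h]$ be the time left after the partial Euler step that ends at $v$.
> 2. Draw an edge $j\sim b$ and an independent standard normal $\xi'$. If $z=\mu_j(0)t'+\sqrt{t'}|\xi'|\ge0$, return $(j,z)$.
> 3. Otherwise subtract $(\xi')^2/\mu_j(0)^2$ from $t'$ and go to step 2.

Their algorithm treats a start exactly at $v$ separately. This affects only the first step, and Theorem 1 and Corollary 1 hold with either convention.

The diffusion is not a function of a driving Brownian motion, so a strong error requires a choice of coupling. We allow every choice that does not look beyond the current step.

**Definition 2** (Non-Anticipating Coupling). A coupling is non-anticipating if $X_{nh}$, $Y_n$ and $\xi_n$ are adapted to a filtration $(\mathcal F_n)$ with the following property. Given $\mathcal F_n$, the variable $\xi_{n+1}$ is standard normal and $X_{(n+1)h}$ has the transition law of $X$ from $X_{nh}$. For a Markov rule we also require that $Y_{n+1}$ has its prescribed law given $\mathcal F_n$ and $\xi_{n+1}$. The *maximal error* is

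$$D=\max_{0\le n\le N}\operatorname{dist}(X_{nh},Y_n).$$

Within a step, all random choices of the scheme may be correlated with $X$ in any way. The definition covers schemes driven by the increments of $W$. For Markov rules it also covers all bicausal couplings in the sense of adapted optimal transport.

The constants $c,C>0$ below depend only on $b$ and $\|\mu\|_\infty$, as does the threshold in "for small $h$". None of them depends on the rule or the coupling.

**Theorem 1** (Timestep splitting does not converge strongly). *Let $\mu$ be bounded and let $Y$ use Algorithm 1. For every non-anticipating coupling and every $t=nh\in(0,1]$,*

$$\mathbb E\operatorname{dist}(X_t,Y_n)\ \ge\ \frac{(d-2)\,b_{\min}}{12}\sqrt t-2\sqrt h-Ct .$$

*The term $Ct$ is absent when $\mu=0$. In particular, $\mathbb ED\ge c$ for small $h$.*

On five equally likely edges without drift, the mean error at time $1$ is therefore at least $1/20-2\sqrt h$. The scheme also stays far from its own refinement.

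**Corollary 1** (The multilevel variance does not decay). *Let $\mu=0$ and let $N$ be even. Let $Y$ and $Y'$ use Algorithm 1 with timesteps $h$ and $2h$. Suppose that $(Y_{2k})$ and $(Y'_k)$ are Markov chains, with their respective transition laws, in a common filtration. Put $F_{ij}(p)=p^i/b_i-p^j/b_j$. Then, for small $h$,*

$$\max_{i\ne j}\operatorname{Var}\big(F_{ij}(Y_N)-F_{ij}(Y'_{N/2})\big)\ge c .$$

We next ask what a better vertex rule can achieve. For $\beta<1/2$, set

$$\gamma=\frac{\beta}{1-2\beta},\qquad \alpha=1+\gamma,\qquad \kappa=\frac12-\frac1{2\alpha}=\frac{\beta}{2(1-\beta)} .$$

Uniform jump probabilities give $\alpha=(d-1)/(d-2)$ and $\kappa=1/(2(d-1))$.

**Theorem 2** (No Markov rule has positive order). *Let $\mu=0$ and $\beta<1/2$. For every Markov rule, every non-anticipating coupling and small $h$,*

$$\mathbb ED\ge c\,(\log(1/h))^{-2\alpha}.$$

Definition 2 also permits rules that use the entire past and observe $X_{(n+1)h}$. Even these face a barrier, which worsens with the degree when $b$ is uniform.

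**Theorem 3** (Order barrier for arbitrary rules). *Let $\mu=0$, $\beta<1/2$ and $N\ge2$. For every splitting scheme, every non-anticipating coupling and every $u>0$,*

$$\big(\mathbb E\operatorname{dist}(X_1,Y_N)^\alpha\big)^{1/\alpha}\ge c\,h^\kappa,\qquad 
\mathbb P[D\le uh^\kappa]^2\le C\big(u^\alpha+\sqrt h\,\log^{\alpha/2}(1/h)\big).$$

*In particular, $\mathbb ED\ge ch^\kappa$ for small $h$.*

**Theorem 4** (The barrier is attained). *Let $\mu=0$, $\beta<1/2$ and $N\ge2$. There are a splitting scheme, whose rule observes $X$, and a non-anticipating coupling with $\mathbb ED\le Ch^\kappa\log(1/h)$. For uniform $b$, they can be chosen so that $\mathbb ED\le Ch^{1/(2(d-1))}$.*

The exponent has a simple heuristic explanation. A missed visit to $v$ opens a gap of size $\sqrt h$, which the rule cannot repair until the next crossing. Under the best coupling, the gap first grows to size $r$ with probability about $(\sqrt h/r)^\alpha$. There are about $h^{-1/2}$ such opportunities, so the largest gap is about $h^\kappa$.

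### 3.1 What Removes the Barrier

Two elementary examples without drift locate the obstruction. On two equally likely edges, continuing the proposal onto the other edge is exact. So branching is needed.

On any star, one can use the classical bridge test (see Gobet, 2000). Declare a visit to $v$ with probability $\min(1,e^{-2y_n\tilde y_{n+1}/h})$, redraw the edge from $b$ after a visit, and set $y_{n+1}=|\tilde y_{n+1}|$. This reproduces (2), suitably rescaled, and so has zero error. It lies outside Definition 1 because it can change edges after a positive proposal.

## 4 Conclusion, Limitations and Future Work

At a branching vertex, the strong error of a splitting scheme is dictated by the visits it fails to detect. Under the hypotheses of Theorems 2–4, improving the treatment of detected crossings gives no positive order among Markov rules, and order exactly $\kappa$ among all rules.

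These results concern paths under non-anticipating couplings. They are compatible with convergence in law and with the use of Algorithm 1 as a sampler. They do not cover adaptive timesteps or schemes that wait at the vertex. The scheme in Theorem 4 reads the true solution, so it certifies sharpness and is not a practical method. We do not know whether the logarithm in Theorem 2 can be replaced by a constant, or whether the one in Theorem 4 is needed for non-uniform $b$.

## References

- A. Anagnostakis. General diffusions on metric graphs as limits of space-time Markov chains. arXiv:2507.23724, 2025.
- J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.
- M. Barlow, M. Émery, F. Knight, S. Song and M. Yor. Autour d'un théorème de Tsirelson sur des filtrations browniennes et non browniennes. *Séminaire de Probabilités XXXII*, 264–305, 1998.
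- M. Barlow, J. Pitman and M. Yor. On Walsh's Brownian motions. *Séminaire de Probabilités XXIII*, 275–293, 1989.
- A. Basti, J. Berry and F. Camilli. Markov chain approximation of sticky diffusions and Hamilton–Jacobi–Bellman equations on networks. arXiv:2607.26709, 2026.
- K. Burdzy and Z.-Q. Chen. Local time flow related to skew Brownian motion. *Annals of Probability* 29, 2001.
- R. V. Dwaraknath and L. Ying. Sampling on metric graphs. arXiv:2512.02175, 2025.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- M. Freidlin and S.-J. Sheu. Diffusion processes on graphs: stochastic differential equations, large deviation principle. *Probability Theory and Related Fields* 116, 181–220, 2000.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.
- A. Gloter and M. Martinez. Distance between two skew Brownian motions as a SDE with jumps and law of the hitting time. arXiv:1101.4801, 2011.
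- E. Gobet. Weak approximation of killed diffusion using Euler schemes. *Stochastic Processes and their Applications* 87, 2000.
- H. Hajri and M. Arnaudon. On a coupling of solutions to the interface SDE on a star graph. arXiv:1601.07326, 2016.
- T. Müller-Gronbach and L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. *Annals of Applied Probability* 33, 2023.
- B. Tsirelson. Triple points: from non-Brownian filtrations to harmonic measures. *Geometric and Functional Analysis* 7, 1096–1142, 1997.

## Appendix A: Proofs of Theorems

Throughout, we measure time in units of $h$ and distance in units of $\sqrt h$. The timestep is then $1$, the horizon is $N$, and the drift is bounded by $\varepsilon=\|\mu\|_\infty\sqrt h$. We write $L=\log N$, $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, and $\mathbf u_j$ for the unit vectors of $\mathbb R^d$.

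For a standard normal $\xi$, let $Q(x)=\mathbb P[\xi>x]$ and

$$\psi(x)=\int_0^\infty z\,\varphi(|x|+z)\,dz=\int_0^\infty Q(|x|+z)\,dz .$$

Log-concavity gives $Q(x+z)\le2Q(x)Q(z)$ for $x,z\ge0$, and hence $\psi\le Q$ on $[0,\infty)$. Also $\psi\le\varphi$. When $\mu=0$, (2) gives

$$\mathbb E_nX^j_{n+1}-X^j_n=2b_j\psi(|X_n|),\qquad \mathbb E_n|X_{n+1}|-|X_n|=2\psi(|X_n|).\tag{3}$$

### A.1 Timestep Splitting Does Not Converge Strongly

The natural coordinate for the scheme is the classical harmonic function of the killed Gaussian walk. The proof exploits the fact that this function does not vanish at the vertex.

**Lemma 1.** *There is a 2-Lipschitz function $V$ on $\mathbb R$ with $V(y)=\mathbb E[V(y+\xi);\,y+\xi>0]$ and $V(0)=1/\sqrt2$. For $y\ge0$ it satisfies $\max(y,1/\sqrt2)\le V(y)\le y+1$.*

*Proof.* Let $S$ be a standard Gaussian walk. For $y\ge0$, let $\tau_y=\min\{n\ge1:y+S_n\le0\}$ and $V(y)=-\mathbb ES_{\tau_y}$. This function is nondecreasing. The mean ladder height of a symmetric walk with continuous steps of variance one is $1/\sqrt2$ (Feller, 1971, §XVIII.5), which gives $V(0)$.

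The difference $V(y)-y$ is the mean overshoot. Conditioning on the preceding position and using $\psi\le Q$ bounds it by $1$. Conditioning on the first step gives the stated identity, which we take as the definition of $V$ for $y<0$. Thus $V$ is the convolution of $\varphi$ with $y_+$ plus a function with values in $[0,1]$. Hence $|V'|\le1+\|\varphi'\|_1\le2$. ∎

Write $\operatorname{osc}Z=\max_jZ^j-\min_jZ^j$ and $w_\theta(x)=\min(x,\theta-x)_+$. The next lemma is where a third edge is needed.

**Lemma 2.** *Let $Z=x\mathbf u_m/b_m-y\mathbf u_k/b_k$ with $x\ge0$ and $y\ge\theta$. If $i,j,m$ are distinct, then $\operatorname{osc}Z\ge Z^i-Z^j+w_\theta(x)/b_m$.*

*Proof.* If $k=m$, then $Z^i=Z^j=0$ and $\operatorname{osc}Z=|x-y|/b_m\ge(\theta-x)_+/b_m$. If $k\ne m$, then $Z^m=x/b_m$ and $Z^i\le0$. So $\operatorname{osc}Z\ge Z^m-Z^j\ge Z^i-Z^j+x/b_m$. ∎

*Proof of Theorem 1.* We may assume $\varepsilon\le1$, since otherwise the claim is trivial for $C\ge\|\mu\|_\infty$.

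By Girsanov's theorem, the law of $X$ over a time $n\le N$ has a density with respect to the driftless law, and the variance of this density is at most $e^{n\varepsilon^2}-1\le Cn\varepsilon^2$. By Cauchy–Schwarz, the drift changes $\mathbb EF(X_n)$ by $O(n\varepsilon)$ for every 1-Lipschitz $F$ and every starting point. In particular, (3) holds up to $O(\varepsilon)$, and $\mathbb E|X_n|=\sqrt{2n/\pi}+O(n\varepsilon)$.

Define

$$Z_n^j=\big(X_n^j-V(y_n)\mathbf 1_{\{e_n=j\}}\big)/b_j ,$$

and let $n\ge1$. Lemma 1 gives $\mathbb E_n[V(y_{n+1});\text{no crossing}]=V(y_n)+O(\varepsilon)$.

At a crossing, each attempt in Algorithm 1 is rejected with probability at most $\sqrt{2/\pi}\,\varepsilon$, and after a rejection the final position has conditional mean $O(1)$. Given the proposal, the mean of $V(y_{n+1})\mathbf 1_{\{e_{n+1}=j\}}/b_j$ is therefore $\mathbb EV(\sqrt{t'}|\xi'|)+O(\varepsilon)$. The main term does not depend on $j$. Together with (3), this gives

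$$\mathbb E_n[Z^i_{n+1}-Z^j_{n+1}]=Z^i_n-Z^j_n+O(\varepsilon).\tag{4}$$

Let $\theta=1/\sqrt2$ and $x\ge0$. Both $w_\theta(z)/z$ and $e^{-xz}$ are nonincreasing in $z>0$. Chebyshev's association inequality for the probability density $ze^{-z^2/2}$ yields

$$\frac1{\psi(x)}\int_0^\infty w_\theta(z)\varphi(x+z)\,dz\ \ge\int_0^\infty w_\theta(z)e^{-z^2/2}dz\ \ge\int_0^\infty w_\theta(z)\Big(1-\frac{z^2}2\Big)dz=\frac{89}{768}>\frac19 .\tag{5}$$

Choose $\mathcal F_n$-measurable indices $i\ne j$ with $\operatorname{osc}Z_n=Z_n^i-Z_n^j$. By Lemma 2,

$$\operatorname{osc}Z_{n+1}\ge Z^i_{n+1}-Z^j_{n+1}+\sum_{m\ne i,j}w_\theta(X^m_{n+1})/b_m .$$

Taking conditional expectations and using (2), (4) and (5) gives

$$\mathbb E_n\operatorname{osc}Z_{n+1}\ge\operatorname{osc}Z_n+\frac{d-2}9\cdot2\psi(|X_n|)-O(\varepsilon).$$

We sum from time $1$ and apply (3) to obtain

$$\mathbb E\operatorname{osc}Z_n\ge\frac{d-2}9\sqrt{\frac2\pi}\,(\sqrt n-1)-O(n\varepsilon).$$

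Finally, $b_{\min}\operatorname{osc}Z_n\le\operatorname{dist}(X_n,Y_n)+1$ by Lemma 1, and $\sqrt{2/\pi}/9>1/12$. Multiplying by $\sqrt h$ proves the inequality. Taking $t$ near a small fixed constant gives the bound on $\mathbb ED$. ∎

### A.2 The Multilevel Variance Does Not Decay

*Proof of Corollary 1.* Put

$$Z_k=V(y_{2k})\,\frac{\mathbf u_{e_{2k}}}{b_{e_{2k}}}-\sqrt2\,V\big(y'_k/\sqrt2\big)\,\frac{\mathbf u_{e'_k}}{b_{e'_k}} .$$

As in (4), each $Z^i_k-Z^j_k$ is a martingale for $k\ge1$, and its mean is $O(1)$. We always have $\sqrt2V(y'_k/\sqrt2)\ge1$. For $0\le y\le0.1$ we have $V(y)\in[0.70,0.91]$, so $w_1(V(y))\ge0.09$.

After a crossing, the fine scheme lies on any given edge, within distance $0.1$ of $v$, with probability at least $c$. It also crosses again at the next step with probability at least $1/4$, because its position is at most $|\xi'|$. So the probability of ending a pair of steps on a given edge within $0.1$ of $v$ is at least $c$ times the expected number of crossings in that pair.

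Apply Lemma 2 with $\theta=1$ as before. This gives $\mathbb E\operatorname{osc}Z_{N/2}\ge c\,\mathbb EK$, where $K$ counts the fine crossings in steps $3,\dots,N$.

By Lemma 1, $\mathbb EV(y_N)-\mathbb EV(y_2)\le2\,\mathbb EK$. Also $y_N\ge(\xi_3+\dots+\xi_N)_+$. Hence $\mathbb EK\ge c\sqrt N$ for large $N$, and some pair $i\ne j$ has $\mathbb E|Z^i_{N/2}-Z^j_{N/2}|\ge c\sqrt N$. This variable has mean $O(1)$ and differs from $F_{ij}(Y_N)-F_{ij}(Y'_{N/2})$ by $O(1)$. The latter therefore has variance at least $cN$, which is $c$ in the original units. ∎

### A.3 Order Barrier for Arbitrary Rules

We prove Theorem 3 next, since Theorem 2 uses the same lemmas. From here on, $\mu=0$ and $\beta<1/2$.

Let $s_i(p)=2p^i-|p|$ be the signed position, which is positive on edge $i$ and negative on the others. Define the *gap* $g_n=y_n-s_{e_n}(X_n)$, so that $|g_n|=\operatorname{dist}(X_n,Y_n)$. Put

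$$\omega=\max_{n<N}\big(|\xi_{n+1}|+\operatorname{dist}(X_n,X_{n+1})\big).$$

Gaussian tails give $\mathbb E\omega^k\le C_kL^{k/2}$ for each $k\ge1$.

**Lemma 3.** *Let $f\ge0$ be $C^1$ on $\mathbb R$, of polynomial growth, and zero on $(-\infty,a]$ for some $a>0$. Suppose that $gf'(g)$ is nondecreasing, and set*

$$U(s,y)=f(y-s)\,(y-s_+)_+ .$$

*Fix an edge $i$, a point $p$ and $y\ge0$. Put $s=s_i(p)$ and $g=y-s$. Let $p'$ have the law (2) from $p$, and let $\xi$ be standard normal. Under any coupling of $p'$ and $\xi$,*

$$\mathbb E\,U(s_i(p'),y+\xi)-U(s,y)\ \ge\ \psi(s)\Big[(1-2\beta)\big(g+(g-1)_+\big)f'(g)-2\beta f(g)\Big].\tag{6}$$

*Proof.* The case $g\le0$ is trivial, so let $g>0$. The function $k=-\partial_sU$ is

$$k(z,y)=\begin{cases}f(y-z)+(y-z)f'(y-z),&z>0,\\ y_+\,f'(y-z),&z<0.\end{cases}$$

It is nonnegative and nondecreasing in $y$. For $z<0<y$, this follows by writing it as $\frac{y}{y-z}\cdot(y-z)f'(y-z)$.

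Put $s'=s_i(p')$. As in the classical rearrangement inequality for submodular costs,

$$U(s',y+\xi)-U(s+\xi,y+\xi)=\int_{s'}^{s+\xi}k(z,y+\xi)\,dz\ \ge\int_{s'}^{s+\xi}k(z,z+g)\,dz .$$

This holds for either order of the endpoints, because $z<s+\xi$ exactly when $z+g<y+\xi$.

The expectation of the last integral depends only on the marginals. By (2), $s'$ has density $\varphi(z-s)-(1-2b_i)\operatorname{sgn}(z)\varphi(|s|+|z|)$. Hence

$$\mathbb P[s'<z]-\mathbb P[s+\xi<z]=(1-2b_i)\,Q(|s|+|z|).$$

Since $b_i\le\beta$, that expectation is at least

$$(1-2\beta)\Big[\big(f(g)+gf'(g)\big)\psi(s)+f'(g)\int_0^\infty(g-z)_+Q(|s|+z)\,dz\Big].$$

The remaining integral is at least $(g-1)_+\psi(s)$, because

$$\int_0^\infty zQ(|s|+z)\,dz=\int_0^\infty\psi(|s|+z)\,dz\le\psi(s).$$

Finally, $U(z,z+g)=f(g)[(z+g)_+-z_+]$. We have $\mathbb E(y+\xi)_+\ge y$ and $\mathbb E(s+\xi)_+=s_++\psi(s)$. Therefore $\mathbb EU(s+\xi,y+\xi)\ge U(s,y)-f(g)\psi(s)$. Adding the two bounds gives (6). ∎

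**Lemma 4.** *There is $\delta>0$, depending only on $\beta$, with the following property. For each $R\in[3,\infty]$ there is a function $f_R$ as in Lemma 3 for which the left side of (6) is at least*

$$c\,\mathbf 1_{\{|p|\le\delta\}}-CR^\gamma\log(g)\,\psi(s)\mathbf 1_{\{g>R\}} .\tag{7}$$

*For $R=\infty$ the second term is absent and $f_\infty(g)\le g_+^\gamma$. For finite $R$, $f_R(g)\le R^\gamma(1+\gamma\log_+g)$.*

*Proof.* Since $\beta<1/2$, we can choose $\delta\in(0,1)$ with $q:=(3-2\beta)Q(\delta)-1>0$. Choose $0<\eta<\min(\gamma,1)$ so that $a=(2/3)^{1/\eta}<\delta$, and let

$$f(g)=f_\infty(g)=\big(g_+^\eta-\tfrac23\big)_+^{\gamma/\eta}.$$

This function satisfies the hypotheses of Lemma 3. Since $(1-2\beta)\gamma=\beta$, the bracket in (6) equals, for $g>0$,

$$\beta\big(g^\eta-\tfrac23\big)_+^{\gamma/\eta-1}\Big[\tfrac43-\min(g^\eta,g^{\eta-1})\Big]\ \ge\ \tfrac\beta3\big(g^\eta-\tfrac23\big)_+^{\gamma/\eta-1}.$$

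So the left side of (6) is always nonnegative. Choose $a'\in(a,\delta)$ with $a'f(a')\le q\delta f(\delta)/2$. If $|p|\le\delta$ and $g\ge a'$, the left side of (6) is at least a positive constant.

Suppose instead that $|p|\le\delta$ and $g<a'$. Then $U(s,y)\le a'f(a')$. By (2), $\mathbb P[s_i(p')<0]\ge2(1-\beta)Q(\delta)$, and also $\mathbb P[y+\xi>\delta]\ge Q(\delta)$. Under any coupling, both events occur with probability at least $q$. On their intersection, $U(s_i(p'),y+\xi)\ge\delta f(\delta)$. The gain is thus at least $q\delta f(\delta)/2$, which settles $R=\infty$.

For finite $R$, let $f_R=f$ on $(-\infty,R]$ and $f_R(g)=f(R)+Rf'(R)\log(g/R)$ for $g>R$. The hypotheses of Lemma 3 still hold, and the growth bound follows from $Rf'(R)\le\gamma R^\gamma$. For $g\le R$ the argument above is unchanged. For $g>R$, the right side of (6) is at least $-f_R(g)\psi(s)$. This implies (7), because $\mathbf 1_{\{|p|\le\delta\}}\le\psi(s)/\psi(\delta)$. ∎

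We now sum (7) along the scheme. Using $f_R$, set

$$U_n=U(s_{e_n}(X_n),y_n),\qquad \widetilde U_{n+1}=U(s_{e_n}(X_{n+1}),\tilde y_{n+1}).$$

Without a crossing, $U_{n+1}=\widetilde U_{n+1}$. At a crossing, $\widetilde U_{n+1}=0$. So $U_{n+1}\ge\widetilde U_{n+1}$ *whatever the vertex rule does*.

Let $1\le\sigma\le N$ be a stopping time. We have $\mathbb P[|X_{n+1}|\le\delta\mid\mathcal F_n]\ge c\varphi(|X_n|)\ge c\psi(|X_n|)$. Since $X_0=v$, (3) gives

$$\mathbb E\sum_{n<\sigma}\mathbf 1_{\{|X_n|\le\delta\}}\ \ge\ \mathbb E\sum_{n<\sigma}\mathbf 1_{\{|X_{n+1}|\le\delta\}}\ \ge\ c\,\mathbb E|X_\sigma| .\tag{8}$$

Also $\sum_{n<\sigma}(\widetilde U_{n+1}-U_n)\le\widetilde U_\sigma$. Whenever the variables $U_n\mathbf 1_{\{n<\sigma\}}$ are integrable, it follows that

$$c\,\mathbb E|X_\sigma|\le\mathbb E\widetilde U_\sigma+CR^\gamma\,\mathbb E\sum_{n<\sigma}\log(g_n)\,\psi(|X_n|)\mathbf 1_{\{g_n>R\}} .\tag{9}$$

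*Proof of Theorem 3.* Take $R=\infty$. Then $\mathbb EU_{n+1}\ge\mathbb EU_n+c\,\mathbb P[|X_n|\le\delta]$, with infinite values allowed. By (8), $\mathbb EU_N\ge c\sqrt N$. Since $U_N\le\operatorname{dist}(X_N,Y_N)^\alpha$, rescaling gives the first claim.

Let $\sigma$ be the first $n$ with $|g_n|>r$, or $N$ if there is none. Then $\widetilde U_\sigma\le(r+\omega)^\alpha$, and (9) gives

$$\mathbb E\big[|X_N|;\,D\le r\big]\le\mathbb E|X_\sigma|\le C(r^\alpha+L^{\alpha/2}).$$

Because $\mathbb P[|X_N|\le x\sqrt N]\le x$, the left side is at least $\frac12\sqrt N\,\mathbb P[D\le r]^2$. Taking $r=uN^{1/(2\alpha)}$ proves the second claim. A small fixed $u$ gives the bound on $\mathbb ED$. ∎

### A.4 No Markov Rule Has Positive Order

The proof compares two facts. A small error forces $Y$ to be near $v$ during almost all visits of $X$ to $v$. Inequality (9) shows that $Y$ cannot achieve this.

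*Proof of Theorem 2.* Put $r=\sqrt N/L$ and $R=L^2$, with $N$ large. We may assume $\mathbb ED\le r/4$, since otherwise the claim holds.

Let $\tau$ be the first $n$ with $y_n\ge r$, continuing the chain beyond $N$ if necessary. It is almost surely finite from every state. Set $\sigma=\tau\wedge N$. Let $H(e,y)\in\mathbb R^d$ be the law of $e_\tau$ for the chain started at $(e,y)$. Then $H(Y_{n\wedge\sigma})$ is an $(\mathcal F_n)$-martingale.

**Step 1: a harmonic function that is flat along one edge.** We claim that for each edge $i$ there is $\lambda\in\mathbb R^d$ with $\lambda_i=0$, $\|\lambda\|_\infty=1$ and

$$|\lambda\cdot H(i,y)|\le CN^{-3}\qquad\text{for all }y\ge R/4.\tag{10}$$

Let $\chi$ be the first crossing step, and put $J(y)=\mathbb E_{(i,y)}H(Y_\chi)$. Let $o(a)$ be the largest oscillation on $[a,\infty)$ of a coordinate of $J$.

Start a Gaussian walk at $y\ge a$, and let $\zeta$ be its first position below $a$. The inequality $Q(x+z)\le2Q(x)Q(z)$ gives $\mathbb P[\zeta<a-m]\le2Q(m)$. It also shows that the walk visits $[a,a+1)$ before going below $a$ with probability at least $1-2Q(1)$. Hence the density of $\zeta$ on $[a-1,a)$ is at least an absolute constant $c_0>0$, whatever $y$ is.

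For $1\le m<a$, the strong Markov property shows that each coordinate of $J(y)$ is within $2Q(m)$ of that of $\mathbb EJ(\max(\zeta,a-m))$. Therefore

$$o(a)\le(1-c_0)\,o(a-m)+4Q(m).$$

Iterating $\lfloor L^{4/3}/8\rfloor$ times with $m=L^{2/3}$ gives $o(R/4)\le CN^{-3}$.

Since $d\ge3$, we can choose $\lambda$ orthogonal to both $\mathbf u_i$ and $J(R/4)$, with $\|\lambda\|_\infty=1$. For $y\ge r$ we have $H(i,y)=\mathbf u_i$. For $y<r$,

$$H(i,y)=J(y)+\mathbb E_{(i,y)}\big[\mathbf u_i-J(y_\tau);\ \tau<\chi\big].$$

This proves (10).

**Step 2: comparison with the diffusion.** Define $H^\circ(j,x)=b+(x/r)(\mathbf u_j-b)$. By (3), $H^\circ(X_n)$ is a martingale. The map $H^\circ$ is $(2/r)$-Lipschitz into $\ell^1$, and $H^\circ(j,r)=\mathbf u_j$. Put $Z_n=H(Y_n)-H^\circ(X_n)$.

On $\{\tau\le N\}$ we have $0\le y_\tau-r\le2D+\omega$, so $\|Z_\sigma\|_1\le2(3D+\omega)/r$. On $\{\tau>N\}$ we have $\|Z_\sigma\|_1\le4+2D/r$. Moreover,

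$$\mathbb P[\tau>N]\le\mathbb P[D\ge r]+\mathbb P\big[\max_{n\le N}|X_n|\le2r\big]\le\mathbb ED/r+e^{-cL^2}.$$

The last bound follows by dividing time into blocks of $\lceil16r^2\rceil$ steps. Consequently,

$$\mathbb E\|Z_\sigma\|_1\le C(\mathbb ED+L)/r,\qquad \mathbb E|X_\sigma|\ge r\,\mathbb P[\tau\le N]-\mathbb ED\ge r/4 .\tag{11}$$

**Step 3: $X$ rarely visits $v$ while $Y$ is away.** Fix $i$ and the corresponding $\lambda$. Up to time $\sigma$, the process

$$M_n=\lambda\cdot(Z_n+b)=\lambda\cdot H(Y_n)-\frac1r\sum_j(\lambda_j-\lambda\cdot b)X_n^j$$

is a martingale, so $|M_n|$ is a submartingale.

Suppose that $n<\sigma$, $e_n=i$ and $y_n\ge R/2$. Except with conditional probability $Q(R/4)$, the next position is on edge $i$ and beyond $R/4$. By (10), both $|\lambda\cdot H(Y_n)|$ and $\mathbb E_n|\lambda\cdot H(Y_{n+1})|$ are $O(N^{-3})$. At most one coordinate of $X$ is nonzero at any time, so (3) gives

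$$\mathbb E_n|M_{n+1}|-|M_n|\ge\frac{2\psi(|X_n|)}r\sum_jb_j|\lambda_j-\lambda\cdot b|-CN^{-3}.$$

The sum is at least $b_{\min}$, because $\lambda_i=0$ and $\|\lambda\|_\infty=1$. On the other hand, $\mathbb E|M_\sigma|-\mathbb E|M_0|\le\mathbb E|M_\sigma-M_0|\le2\,\mathbb E\|Z_\sigma\|_1$. Summing over $n$ and $i$ and using (11), we obtain

$$\mathbb E\sum_{n<\sigma}\psi(|X_n|)\mathbf 1_{\{y_n\ge R/2\}}\le C(\mathbb ED+L).\tag{12}$$

**Step 4: conclusion.** Inequality (9) applies, since $y_n<r$ for $n<\sigma$. Consider a term of its sum, so that $n<\sigma$ and $g_n>R$. If $|X_n|\ge R/2$, the term is at most $\log(r+|X_n|)\varphi(|X_n|)\le CN^{-3}$. Otherwise $y_n\ge R/2$ and $g_n\le N$. By (12), the expected sum is at most $CL(\mathbb ED+L)$.

Next, let $\tilde g=(\tilde y_\sigma-s_{e_{\sigma-1}}(X_\sigma))_+$. Then $\widetilde U_\sigma\le R^\gamma\tilde g(1+\gamma\log_+\tilde g)$. We have both $\tilde g\le D+\omega$ and $\tilde g\le r+(N+1)\omega$. Using $\log_+x\le4L+x/N^4$, we get $\mathbb E\widetilde U_\sigma\le CR^\gamma L(\mathbb ED+L)$.

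Now (9) and (11) give $r\le CL^{2\gamma+1}(\mathbb ED+L)$. For large $N$, this yields $\mathbb ED\ge c\sqrt N\,L^{-2\alpha}$. ∎

### A.5 The Barrier Is Attained

We drive the scheme by the martingale part of the signed position of $X$. This is the synchronous coupling of a skew Brownian motion with an ordinary one; gaps of this type were studied by Burdzy & Chen (2001) and Gloter & Martinez (2011). The martingale $\Phi$ below is of Azéma–Yor (1979) type.

*Proof of Theorem 4.* Work in the filtration of $X$. During the step from $n$ to $n+1$, write $e=e_n$ and define

$$y_t=y_n+\int_n^t\big(2\cdot\mathbf 1_{\{X_s^e>0\}}-1\big)\,dW_s .$$

Let $\xi_{n+1}$ be this integral over the whole step. By Lévy's theorem it is standard normal given $\mathcal F_n$, so the coupling is non-anticipating. By (1), the gap $g_t=y_t-s_e(X_t)$ satisfies $dg_t=(1-2b_e)\,dl_t$ within the step.

Suppose that $b_e=\beta$, $g_n\ge0$ and $A>0$. Then

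$$\Phi_t=(A+g_t)^\gamma\,(A+y_t-X_t^e)=(A+g_t)^\gamma\big(A+\min(y_t,g_t)\big)$$

is a martingale within the step. Indeed, $y_t-X^e_t=g_t$ on the support of $dl$. The finite variation part of $d\Phi$ is therefore $(A+g_t)^\gamma[\gamma(1-2\beta)-\beta]\,dl_t=0$, and all moments are finite.

Let $\omega_*$ be the largest oscillation of $W$ or $y$ within a step. It has the same moment bounds as $\omega$.

**Uniform jump probabilities.** At every crossing, set $Y_{n+1}=X_{n+1}$. Take $A=1$. Then $g_n\ge0$ and $\Phi_n\ge1$ at all integer times, and a crossing resets $\Phi$ to $1$.

Here $\gamma\le1$. Write $\Delta l=l_{n+1}-l_n$. Just before a reset, the value of $\Phi$ is

$$\big(1+g_n+(1-2\beta)\Delta l\big)^\gamma(1+\tilde y_{n+1})\ \ge\ (1+g_n)^\gamma(1+\tilde y_{n+1})-\Delta l\,|\xi_{n+1}| .$$

Since $\mathbb E_n[1+\tilde y_{n+1};\text{crossing}]=Q(y_n)-\psi(y_n)\ge0$, we obtain

$$\mathbb E_n\Phi_{n+1}\le\Phi_n+\mathbb P[\text{crossing}\mid\mathcal F_n]+\mathbb E_n\big[\Delta l\,|\xi_{n+1}|\big].\tag{13}$$

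The step contains a visit of $X$ to $v$ with conditional probability $2Q(|X_n|)$. Without a visit $\Delta l=0$, and in all cases $\Delta l$ is at most the oscillation of $W$ over the step. By Cauchy–Schwarz, the last term of (13) is at most $CQ(|X_n|)^{1/2}$, which has mean $O((n+1)^{-1/2})$.

After a reset, $Y$ equals $X$ until $X$ next visits $v$. So the number of crossings is at most the number of steps containing a visit, which has mean $O(\sqrt N)$. Put $\Phi^*=\max_{n\le N}\Phi_n$. Optional stopping in (13) gives $\mathbb P[\Phi^*\ge u]\le C\sqrt N/u$. As $\alpha>1$, it follows that $\mathbb E(\Phi^*)^{1/\alpha}\le CN^{1/(2\alpha)}$.

If $D>0$, take the first $n$ with $g_n=D$. The gap increased in that step, so the step contained a visit to $v$ and was not a crossing. Thus $|X_n|\le\omega_*$ and $\Phi_n\ge D^\gamma(D-\omega_*)$. Hence

$$D\le2\omega_*+(2\Phi^*)^{1/\alpha},\qquad \mathbb ED\le CN^{1/(2\alpha)} .$$

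In the original units this is $Ch^\kappa$.

**General jump probabilities.** Number the edges so that $b_1=\beta$, and start at $Y_0=(1,0)$. Put $\rho=C_1\sqrt L$, with $C_1$ so large that $\mathbb P[\omega_*\ge\rho/2]\le CN^{-4}$. At a crossing, if $X_{n+1}=(j,x)$ with $j\ne1$ and $x>2\rho$, set $Y_{n+1}=(j,x-\rho)$. Otherwise set $Y_{n+1}=(1,0)$.

Let $T$ be the first time that the oscillation of $W$ or $y$ within the current step reaches $\rho/2$. Before $T$, the following statements hold by induction on the steps.

- While $Y$ is on an edge $j\ne1$, the gap is $-\rho$ and $X$ does not visit $v$. A crossing from that edge leaves $X$ on edge $j$ with $|X|\le\rho$.
- While $Y$ is on edge $1$, the gap is nonnegative. A crossing from that edge therefore leaves $X^1=0$.
- Every placement at $(1,0)$ has $|X|\le2\rho$ and gap in $[0,2\rho]$.

Define $\Phi$ with $A=\rho$ while $Y$ is on edge $1$, set $\Phi=0$ otherwise, and stop it at $T$. This process is nonnegative and is a martingale within steps. It jumps upward only at placements at $(1,0)$, each time by at most $(3\rho)^\alpha$.

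The expected number of these placements, counting the initial one, is at most $\sum_{n\le N}\mathbb P[|X_n|\le2\rho]\le C\rho\sqrt N$. Hence $\mathbb P[\Phi^*\ge u]\le C\rho^{\alpha+1}\sqrt N/u$. On $\{T>N\}$, the argument used in the uniform case gives $D\le2\rho+(\Phi^*)^{1/\alpha}$. Therefore

$$\mathbb E[D;\,T>N]\le C\rho^{1+1/\alpha}N^{1/(2\alpha)}\le CL\,N^{1/(2\alpha)} .$$

In all cases $D\le2\max_n|X_n|+\sum_n|\xi_n|$, which has second moment $O(N^2)$. By Cauchy–Schwarz, the event $\{T\le N\}$ contributes $O(1/N)$ to $\mathbb ED$. Rescaling completes the proof. ∎
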